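# Replay Removes the Normalizer Error: A Sharp Tolerance Threshold and Fast Rates for Shared-Target Policy Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-Behavior Policy Optimization (CBPO) regresses log-probabilities on a target containing a frozen estimate of the log-normalizer. With $n$ records and $K$ reference samples per prompt, the known bound on its KL-regularized objective gap has order $n^{-1/4}+K^{-1/2}$. We show that the unchanged loss, minimized on a buffer of its own rollouts, converges to the exact optimum even though the target stays wrong. Suppose the policy class contains the optimum and has log-ratios to it bounded by $B$. Then any normalizer error uniformly below $\tau(B)=B^2/(2(e^B-1-B))$ leaves a last-iterate gap of $\widetilde O(1/n)$, with no convexity assumption. The constant $\tau(B)$ is sharp for errors of either sign, and no rule for collecting or weighting records tolerates more. The worst-case cost of finite $K$ is therefore exponentially small under replay, while it has order $1/K$ on a fixed archive. For convex classes, on-policy training attains the fast rate with no reference samples.

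## 1 Introduction

Reinforcement learning from verifiable rewards is often posed as KL-regularized reward maximization. The optimal log-policy is known up to one normalizer per prompt, so training can be reduced to least squares. A$^\star$-PO (Brantley et al., 2025) and CBPO (Cheng et al., 2026) estimate this normalizer once and then freeze it.

The resulting loss can be used in three ways. **Offline training** fits a fixed archive. **On-policy training** fits the latest rollouts. **Full replay** fits all rollouts collected so far, together with an initial archive.

The main theorem of Cheng et al. (2026) charges the normalizer error additively in all three regimes. To certify a gap of $\varepsilon$, its finite-sample form needs about $\varepsilon^{-4}$ records and $\varepsilon^{-2}$ reference samples for every prompt. Further training does not reduce the normalizer term.

We show that replay removes this term. Below an explicit threshold, a gap of $\varepsilon$ requires $\widetilde O(\varepsilon^{-1})$ records and a number of reference samples that does not depend on $\varepsilon$. The full theorem also allows misspecification, inexact optimization, and an arbitrary initial archive. We prove that the threshold is exact, and that discarding history can cause failure below it.

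## 2 Related Work

**Regression with an estimated normalizer.** The guarantees for A$^\star$-PO, CBPO, and reference-sampled weighted fine-tuning (Shu et al., 2026) each contain a normalizer term that decays polynomially in $K$. Xu et al. (2026) prove a fast regression bound with an additive squared target error. For a mean-reward baseline, they use normalization of the policy to remove an error floor, but the limit is a different, $\chi^2$-regularized policy. Sakhi et al. (2026) relate advantage normalization to the stability of the induced target. Our bound has no floor relative to the original optimum.

**Baselines and fast rates.** An on-policy gradient is unaffected by its baseline (Williams, 1992). Off-policy, Cao et al. (2026) show that stationarity of the optimum requires either an exact baseline or data weighted to match the optimal policy. Paired and group-centered losses avoid the normalizer (Gao et al., 2024; Cao et al., 2026), and Huang et al. (2026) analyze squared losses with a moving reference. Rates of order $1/n$ are known for reward-model regression (Zhao et al., 2024; Zhao et al., 2025). We obtain this rate for a fixed and incorrect target, whose off-policy bias must be undone by the training dynamics.

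**Retraining on aggregated data.** Stability thresholds for retraining appear in imitation learning (Cheng and Boots, 2018) and performative prediction (Perdomo et al., 2020), where historical data can improve convergence (Khorsandi et al., 2024). Those analyses use strong convexity and contraction. Our class may be finite or nonconvex, so the fitted policy can jump between rounds. We combine a potential function with a windowed form of the be-the-leader comparison (Kalai and Vempala, 2005). The averaging weights are those of Jin et al. (2018).

## 3 Preliminaries

We first recall the objective and the loss, and then specify how records are collected.

### 3.1 The Shared Regression Target

Prompts and completions are discrete. Fix a reference policy, a temperature $\beta>0$, and a reward with $0<a\le e^{r/\beta}\le b$. The objective

$$J_\rho(\pi)=\mathbb E_{x\sim\rho}\big[\mathbb E_{y\sim\pi(\cdot\mid x)}r(x,y)-\beta\,\mathrm{KL}_x(\pi\|\pi_{\rm ref})\big]$$

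is maximized by $\pi^\star=\pi_{\rm ref}e^{r/\beta}/Z$, where $Z(x)=\mathbb E_{\pi_{\rm ref}(\cdot\mid x)}e^{r/\beta}$ (Rafailov et al., 2023). Substitution gives

$$\mathrm{Gap}_\rho(\pi):=J_\rho(\pi^\star)-J_\rho(\pi)=\beta\,\mathbb E_{x\sim\rho}\mathrm{KL}_x(\pi\|\pi^\star).$$

For a frozen estimate $\widehat Z$, write

$$v_\pi=\log(\pi/\pi^\star),\qquad \epsilon(x)=\log\widehat Z(x)-\log Z(x).$$

The CBPO loss of a record is

$$\big[\log(\pi/\pi_{\rm ref})-r/\beta+\log\widehat Z\big]^2=(v_\pi+\epsilon)^2.$$

A *$\zeta$-minimizer* is a policy in the class $\Pi$ whose mean loss is within $\zeta$ of the infimum over $\Pi$. We assume $|\epsilon|\le\Gamma$. Any estimate in $[a,b]$, including the mean of $K$ reference samples, allows $\Gamma=\log(b/a)$.

As in the finite-sample analysis of Cheng et al. (2026), we assume $|v_\pi|\le B$ on the reference support for every $\pi\in\Pi$. Fix $u\in[0,1]$ such that these residuals have a finite sup-norm $u$-net, with centers in the class and size $\mathcal N(u)$. For $n$ records and failure probability $\delta$, set

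$$d=\log\big(2n^2\mathcal N(u)/\delta\big)+nu.$$

For a finite class, take $u=0$ and $\mathcal N(0)=|\Pi|$.

### 3.2 Three Collection Regimes

An **adaptive archive** has $n$ records, with record $i$ drawn from a law $Q_i$ that may depend on the past. We write $q=n^{-1}\sum_iQ_i$ and denote the empirical law by $\widehat q$.

In **full replay**, the normalizer and an initial buffer $\mathcal B_0$ of $n_0$ records are fixed first. This buffer is arbitrary and may contain the samples used to compute $\widehat Z$. Start from any $\pi_1\in\Pi$. Round $t=1,\dots,T$ draws $P$ independent records with $x\sim\nu$ and $y\sim\pi_t(\cdot\mid x)$, and appends them to form $\mathcal B_t$. The policy $\pi_{t+1}$ is any $\zeta$-minimizer on $\mathcal B_t$. Here $n=PT$. This protocol models CBPO-Unified and CBPO-OffPolicy.

**On-policy training** collects records in the same way but fits only the latest batch.

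## 4 Normalizer Tolerance under Replay

We summarize the guarantees and then explain the mechanism. Appendix A contains the full statements and proofs.

### 4.1 Objective-Gap Bounds

For a nonnegative measure $p$ on records, let $\kappa(p;C)$ be its mass on $\{p>Cq\}$. Write $\|\cdot\|_q$ for the $L^2(q)$ norm. For a $\zeta$-minimizer $\widehat\pi$, Theorem 1 of Cheng et al. (2026) gives

$$\mathrm{Gap}_\rho(\widehat\pi)\le\beta\sqrt C\Big(\inf_{\pi\in\Pi}\|v_\pi\|_q+2\|\epsilon\|_{\widehat q}+2\varepsilon_{\rm sam}+\sqrt\zeta\Big)+\beta B\,\kappa(\rho\widehat\pi;C),\tag{1}$$

where $\varepsilon_{\rm sam}=\sup_\pi|\|v_\pi\|_q-\|v_\pi\|_{\widehat q}|$. For finite classes and prompt sets, they bound $\varepsilon_{\rm sam}$ by $O(n^{-1/4})$ and $\|\epsilon\|_{\widehat q}$ by $O(K^{-1/2})$.

Our main result, Theorem 2, concerns full replay. Define

$$\tau=\tau(B)=\frac{B^2}{2(e^B-1-B)}.$$

When $\pi^\star\in\Pi$ and $\zeta=0$, it states that for any $s\in[0,\tau)$, with probability at least $1-\delta$,

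$$\mathrm{Gap}_\nu(\pi_{T+1})\le\beta\Lambda\left[\mathbb E_\nu(|\epsilon|-s)_+^2+\frac1n\sum_{\mathcal B_0}\epsilon^2+\frac{((1+\Gamma)^2d+P)\log(eT)}n\right].\tag{2}$$

The constant $\Lambda$ depends only on $B$ and $s$. Only the part of the normalizer error exceeding $s$ survives as $n$ grows. Theorem 3 shows that (2) fails for every $s>\tau$, whatever the constant.

**Table 1.** Gaps for realizable classes of logarithmic metric entropy under exact optimization. Logarithms are omitted, and parameters other than $n$ and $K$ are fixed (the last row uses $O(\log n)$ rounds). Equation (1) gives $n^{-1/4}+K^{-1/2}$ in every row.

| Regime | Upper bound | Worst-case lower bounds |
|---|---|---|
| Archive covering $\widehat\pi$ and $\pi^\star$ | $n^{-1}+K^{-1}$ (Theorem 1) | $K^{-1}$ (Proposition 2) |
| Full replay | $n^{-1}+e^{-\Omega(K)}$ (Theorem 2, Corollary 1) | $n^{-1}$ (Proposition 3), $e^{-O(K)}$ (Theorem 3) |
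| On-policy, convex class | $n^{-1}$ with $K=0$ (Theorem 4) | — |

### 4.2 Why the Error Cancels

The normalizer error affects the fit only through the term $2\epsilon v_\pi$. Because policies are normalized, its expectation is bounded below by the derivative of a potential, minus a quadratic remainder. The potential is a $\chi^2$ divergence on prompts whose normalizer is too large, and a forward KL divergence on prompts whose normalizer is too small. The square $v_\pi^2$ dominates the remainder when $|\epsilon|<\tau$.

Adding rollouts moves the sampling distribution toward the fitted policy, so the derivative terms telescope. To keep the $1/n$ rate up to the threshold, we evaluate the potential on an auxiliary average that favors recent rollouts. This average appears only in the proof. The algorithm weights all records equally.

## 5 Conclusion

The cost of a frozen normalizer depends on the data regime. A fixed archive can retain an error of order $1/K$. Full replay removes every error below $\tau(B)$ at a nearly optimal rate in $n$, and no other use of the records under the same loss has a larger worst-case tolerance.

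## 6 Limitations

The constant $\Lambda$ is exponential in $B$ and diverges as $s\uparrow\tau$. Some exponential dependence on $B$ is necessary by Proposition 3, but we do not optimize its exponent or treat $s=\tau$. The threshold is small for large $B$, and Theorem 4 relaxes it only for convex classes. Unlike (1) and Theorem 1, the replay theorem assumes independent prompts, untruncated rollouts, and approximate minimization in every round.

## Appendix A. Theoretical Analysis

### A.1 Concentration and arbitrary archives

This subsection sharpens (1) using two standard tools: a Bernstein-type martingale bound, and the curvature of KL exploited by Zhao et al. (2024).

**Lemma 1 (Concentration on all windows).** Let $H\ge\max\{1,B\}$ and $\alpha\in(0,1]$. Let $(f_\pi)_{\pi\in\Pi}$ be functions fixed before collection, with

$$|f_\pi|\le H|v_\pi|,\qquad |f_\pi-f_{\pi'}|\le2H|v_\pi-v_{\pi'}|.$$

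With probability at least $1-\delta$, every $\pi\in\Pi$ and every interval $I\subseteq\{1,\dots,n\}$ satisfy

$$\Big|\sum_{i\in I}\big(f_\pi(x_i,y_i)-\mathbb E_{Q_i}f_\pi\big)\Big|\le\alpha\sum_{i\in I}\mathbb E_{Q_i}v_\pi^2+\frac{5H^2d}\alpha.$$

**Proof.** Fix an interval, a net center $\pi'$, and a sign. Let $Y_i=\pm(f_{\pi'}(x_i,y_i)-\mathbb E_{Q_i}f_{\pi'})$ and $\lambda=\alpha/(2H^2)$. Then $|\lambda Y_i|\le1$. Since $e^y\le1+y+y^2$ for $y\le1$, the conditional mean of $e^{\lambda Y_i}$ is at most $\exp(\lambda^2H^2\mathbb E_{Q_i}v_{\pi'}^2)$.

Apply Markov's inequality to the resulting supermartingale and take a union bound. With probability at least $1-\delta$, all choices satisfy

$$\sum_{i\in I}Y_i\le\frac\alpha2\sum_{i\in I}\mathbb E_{Q_i}v_{\pi'}^2+\frac{2H^2}\alpha\log\frac{2n^2\mathcal N(u)}\delta.$$

For $\pi$ within $u$ of $\pi'$, we have $v_{\pi'}^2\le2v_\pi^2+2u^2$. Passing from $\pi'$ to $\pi$ thus doubles the first coefficient and adds at most $\alpha nu^2+4Hnu\le5H^2nu/\alpha$. ∎

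**Theorem 1 (Objective gap for any archive).** Let $\widehat\pi$ be a $\zeta$-minimizer on an adaptive archive. The normalizer may depend on the archive. Put

$$\mathcal E=9\inf_{\pi\in\Pi}\|v_\pi\|_q^2+24\|\epsilon\|_{\widehat q}^2+6\zeta+80(1+B)^2d/n.$$

With probability at least $1-\delta$, for all $C\ge1$,

$$\mathrm{Gap}_\rho(\widehat\pi)\le\beta\min\Big\{\sqrt{C\mathcal E}+B\kappa(\rho\widehat\pi;C),\ \ \tfrac12C\mathcal E+B\kappa\big(\rho\max(\widehat\pi,\pi^\star);C\big)\Big\}.$$

**Proof.** Apply Lemma 1 with $f_\pi=v_\pi^2$, $H=1+B$, and $\alpha=1/2$. For all $\pi\in\Pi$,

$$\|v_\pi\|_q^2\le2\|v_\pi\|_{\widehat q}^2+20H^2d/n,\qquad \|v_\pi\|_{\widehat q}^2\le\tfrac32\|v_\pi\|_q^2+10H^2d/n.$$

Near-minimality gives $\|v_{\widehat\pi}\|_{\widehat q}\le\|v_\pi\|_{\widehat q}+2\|\epsilon\|_{\widehat q}+\sqrt\zeta$. Squaring and combining these bounds yields $\|v_{\widehat\pi}\|_q^2\le\mathcal E$.

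The gap equals $\beta\mathbb E_{\rho\widehat\pi}v_{\widehat\pi}$. Use Cauchy–Schwarz on $\{\rho\widehat\pi\le Cq\}$ and the bound $B$ elsewhere. This gives the first branch, as in Cheng et al. (2026).

By normalization, the gap also equals $\beta\mathbb E_{\rho\pi^\star}\psi(v_{\widehat\pi})$, where

$$\psi(v)=ve^v-e^v+1=\int_0^vte^t\,dt\le\max(1,e^v)\min\{v^2/2,|v|\}.\tag{A.1}$$

Use the quadratic bound on $\{\rho\max(\widehat\pi,\pi^\star)\le Cq\}$ and the linear bound elsewhere. ∎

### A.2 A potential for the normalizer error

**Setting and notation.** Let $M=e^B$, and let $\Pi_B\supseteq\Pi$ be the convex set of all policies with $|v_\pi|\le B$. For a policy $\sigma$, write $\mathbb E_\sigma$ for expectation under $\nu(x)\sigma(y\mid x)$. Abbreviate $\mathbb E_{\pi^\star}$ to $\mathbb E_\star$. Define

$$z_\pi=e^{v_\pi},\qquad X(\pi)=\mathbb E_\star(z_\pi-1)^2,\qquad \ell_\pi=v_\pi^2+2\epsilon v_\pi,\qquad A(\pi,\sigma)=\mathbb E_\sigma\ell_\pi.$$

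The function $\ell_\pi$ is the CBPO loss minus the policy-independent term $\epsilon^2$. Normalization means $\mathbb E_\star[z_\pi\mid x]=1$.

The functional $X$ is convex and at most $M$ on $\Pi_B$. Since $M^{-1}|v_\pi|\le|z_\pi-1|\le M|v_\pi|$,

$$M^{-3}X(\pi)\le\mathbb E_\sigma v_\pi^2\le M^3X(\pi)\qquad(\pi,\sigma\in\Pi_B).\tag{A.2}$$

Let $h(v)=e^v-1-v=v^2\int_0^1(1-t)e^{tv}dt$. The integral increases with $v$. Hence $1/M<\tau<1$ and

$$2\tau h(\pm v)\le v^2\qquad(|v|\le B).\tag{A.3}$$

Fix $s\in[0,\tau)$. Let $\epsilon^\circ$ be $\epsilon$ clipped to $[-s,s]$, with positive and negative parts $\epsilon_+$ and $\epsilon_-$. Set

$$\xi=\epsilon-\epsilon^\circ,\qquad \omega=\mathbb E_\nu\xi^2=\mathbb E_\nu(|\epsilon|-s)_+^2,\qquad \Delta=1-s/\tau,\qquad \mu=\Delta/(2M^3).$$

The potential is

$$\Phi(\sigma)=\mathbb E_\star\phi_x(z_\sigma),\qquad \phi_x(w)=\epsilon_+(x)(w-1)^2+2\epsilon_-(x)(w-1-\log w).$$

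We have $\phi_x(1)=\phi_x'(1)=0$ and $0\le\phi_x''\le2M^2$ on $[1/M,M]$. In particular, $0\le\Phi\le M^2X$.

**Lemma 2 (Potential inequalities).** For $\pi,\sigma\in\Pi_B$ and $\eta,\theta\in(0,1]$,

$$A(\pi,\sigma)\ge\mu X(\pi)+\frac{\Phi((1-\eta)\sigma+\eta\pi)-\Phi(\sigma)}\eta-\eta M^4-\frac{2\omega}\Delta,\tag{A.4}$$

$$A(\pi,\sigma)\ge\frac\mu2X(\pi)-\frac{4M^4}\mu X(\sigma)-\frac{2\omega}\Delta,\tag{A.5}$$

$$A(\pi,\sigma)\le\theta X(\sigma)+\frac{4M^3}\theta X(\pi)+\omega.\tag{A.6}$$

**Proof.** Write $v=v_\pi$, $z=z_\pi$, and $w=z_\sigma$. The definition of $h$ gives

$$2\epsilon^\circ v=2\epsilon_+(z-1)+2\epsilon_-(z^{-1}-1)-2\epsilon_+h(v)-2\epsilon_-h(-v).$$

At each prompt, at most one of $\epsilon_\pm$ is nonzero. By (A.3), the last two terms therefore sum to at least $-(s/\tau)v^2$. Also $2\xi v\ge-\Delta v^2/2-2\xi^2/\Delta$. Thus

$$\ell_\pi\ge\frac\Delta2v^2-\frac2\Delta\xi^2+2\epsilon_+(z-1)+2\epsilon_-(z^{-1}-1).\tag{A.7}$$

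Conditionally on each prompt, $\mathbb E_\star z=\mathbb E_\star w=1$. Using $\mathbb E_\star w^2\ge1$ in the first line below and $w/z+z/w\ge2$ in the second, we obtain the conditional inequalities

$$\mathbb E_\sigma(z-1)=\mathbb E_\star(wz-1)\ge\mathbb E_\star[(w-1)(z-w)],$$

$$\mathbb E_\sigma(z^{-1}-1)=\mathbb E_\star(w/z-1)\ge\mathbb E_\star(1-z/w)=\mathbb E_\star[(1-w^{-1})(z-w)].$$

Multiply these by $2\epsilon_+(x)$ and $2\epsilon_-(x)$ and average over prompts. With (A.2) and (A.7), this gives

$$A(\pi,\sigma)\ge\mu X(\pi)-2\omega/\Delta+G,\qquad G:=\mathbb E_\star[\phi_x'(w)(z-w)].$$

Taylor's theorem and $|z-w|\le M$ give $\Phi((1-\eta)\sigma+\eta\pi)\le\Phi(\sigma)+\eta G+\eta^2M^4$. This proves (A.4).

Next, $|\phi_x'(w)|\le2M^2|w-1|$ implies

$$|G|\le2M^2\sqrt{X(\sigma)}\big(\sqrt{X(\pi)}+\sqrt{X(\sigma)}\big)\le\frac\mu2X(\pi)+\frac{4M^4}\mu X(\sigma).$$

This proves (A.5).

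For (A.6), first note that $\mathbb E_\sigma(v^2+2\xi v)\le2M^3X(\pi)+\omega$. Since $\mathbb E_\star[v\mid x]=-\mathbb E_\star[h(v)\mid x]$, (A.3) also gives

$$2\mathbb E_\sigma[\epsilon^\circ v]=2\mathbb E_\star\big[\epsilon^\circ((w-1)v-h(v))\big]\le2M\sqrt{X(\sigma)X(\pi)}+M^2X(\pi).$$

Bound the square-root term by $\theta X(\sigma)+M^2X(\pi)/\theta$ and add the two estimates. ∎

### A.3 Full replay below the threshold

The following weights are those of Jin et al. (2018). We also need monotonicity of their finite-horizon sums.

**Lemma 3 (Averaging weights).** For real $k\ge2$ and $1\le j\le t$, define

$$\eta_t=\frac k{t+k-1},\qquad w_{t,j}=\eta_j\prod_{i=j+1}^t(1-\eta_i),\qquad g_j=\sum_{t=j}^Tw_{t,j}.$$

For each $t$, the weights $w_{t,j}$ sum to one and are nondecreasing in $j$. Moreover, $2\ge g_1\ge\dots\ge g_T\ge0$.

**Proof.** The sum is one by induction from $\eta_1=1$. Consecutive weights have ratio $w_{t,j+1}/w_{t,j}=(j+k-1)/j\ge1$. Finally,

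$$(k-1)w_{j,j}=k-jw_{j,j},\qquad (k-1)w_{t,j}=(t-1)w_{t-1,j}-tw_{t,j}\quad(t>j).$$

Summing over $t$ gives $g_j=(k-Tw_{T,j})/(k-1)$, which proves the last claim. ∎

**Theorem 2 (Objective gap under full replay).** Fix $s\in[0,\tau(B))$ and put $\lambda_T=\log(eT)$. Define

$$\begin{aligned}\mathcal R={}&\inf_{\pi\in\Pi}\Big\{\mathbb E_\star v_\pi^2+\frac1n\sum_{\mathcal B_0}v_\pi^2\Big\}+\mathbb E_\nu(|\epsilon|-s)_+^2+\frac1n\sum_{\mathcal B_0}\epsilon^2\\&+\zeta\Big(1+\frac{n_0\lambda_T}n\Big)+\frac{((1+\Gamma)^2d+P)\lambda_T}n.\end{aligned}$$

Condition on any normalizer with $|\epsilon|\le\Gamma$ and any initial buffer. With probability at least $1-\delta$, full replay satisfies, for all $\rho$ and $C\ge1$,

$$\mathrm{Gap}_\rho(\pi_{T+1})\le\beta C\Lambda\mathcal R+\beta B\,\rho\{x:\rho(x)>C\nu(x)\},\qquad \Lambda=\Big(\frac{2e^B}{1-s/\tau}\Big)^c,$$

where $c$ is an absolute constant.

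**Proof.** Throughout, $\lesssim$ hides an absolute power of $2M/\Delta$. Set

$$\theta=\mu/8,\qquad k=16M^2/\mu,\qquad X_t=X(\pi_t),\qquad S=\sum_{t=1}^TX_t.$$

Let $L_t(\pi)=P^{-1}\sum_{\mathcal B_t}\ell_\pi$ and $V_t=\inf_\Pi L_t$. The fitting rule says

$$L_t(\pi_{t+1})\le V_t+o_t,\qquad o_t=\zeta(t+n_0/P).$$

*Step 1: control every window.* Apply Lemma 1 to $f_\pi=\ell_\pi$, with $H=1+B+2\Gamma$ and $\alpha=\theta/M^3$. Put $R=5H^2M^3d/(\theta P)$. By (A.2), on an event of probability at least $1-\delta$,

$$\Big|L_t(\pi)-L_i(\pi)-\sum_{j=i+1}^tA(\pi,\pi_j)\Big|\le(t-i)\theta X(\pi)+R\tag{A.8}$$

for all $\pi\in\Pi$ and $0\le i<t\le T$. We work on this event. Since $L_i(\pi_{t+1})\ge V_i$,

$$\sum_{j=i+1}^t\big[A(\pi_{t+1},\pi_j)-\theta X_{t+1}\big]\le V_t-V_i+o_t+R.\tag{A.9}$$

*Step 2: bound the minimum loss.* Fix any comparator $\bar\pi\in\Pi$. Since $\ell_\pi\ge-\epsilon^2$ for all $\pi$,

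$$L_0(\bar\pi)-V_0\le P^{-1}\sum_{\mathcal B_0}(v_{\bar\pi}+\epsilon)^2.$$

Use $V_t\le L_t(\bar\pi)$, followed by (A.8) with $i=0$ and (A.6). For every $t\le T$, this gives

$$V_t-V_0\le\theta S+U,\qquad U:=\frac2P\sum_{\mathcal B_0}(v_{\bar\pi}^2+\epsilon^2)+T\Big(\frac{5M^3}\theta X(\bar\pi)+\omega\Big)+R.\tag{A.10}$$

Choose $\bar\pi$ within $1/n$ of the infimum in $\mathcal R$. Because $X(\bar\pi)\le M^2\mathbb E_\star v_{\bar\pi}^2$ and $\mathcal R\ge1/n$, we have $U\lesssim T\mathcal R$.

*Step 3: average the windows.* Take the weights of Lemma 3, put $w_{t,0}=0$, and define

$$\sigma_t=\sum_{j=1}^tw_{t,j}\pi_j\in\Pi_B.$$

Multiply (A.9) by $w_{t,i+1}-w_{t,i}\ge0$ and sum over $0\le i<t$. These multipliers total $\eta_t$, and $A$ is linear in its second argument. Hence

$$A(\pi_{t+1},\sigma_t)-\theta X_{t+1}\le\sum_{j=1}^tw_{t,j}(V_j-V_{j-1})+\eta_t(o_t+R).$$

Now sum over $t\le T$. With $g_{T+1}=0$, Lemma 3 and (A.10) give

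$$\sum_{j=1}^Tg_j(V_j-V_{j-1})=\sum_{j=1}^T(g_j-g_{j+1})(V_j-V_0)\le2(\theta S+U).$$

Since $\eta_t\le k/t$, we conclude that

$$\sum_{t=1}^T\big[A(\pi_{t+1},\sigma_t)-\theta X_{t+1}\big]\le2\theta S+2U+k\lambda_TR+k\zeta\Big(T+\frac{n_0\lambda_T}P\Big).\tag{A.11}$$

*Step 4: telescope the potential.* The averages satisfy $\sigma_{t+1}=(1-\eta_{t+1})\sigma_t+\eta_{t+1}\pi_{t+1}$. Write $\Phi_t=\Phi(\sigma_t)$. We have $\Phi_1\le M^3$. Convexity of $X$ gives

$$\sum_{t=1}^T\Phi_t\le M^2\sum_{j=1}^Tg_jX_j\le2M^2S.$$

Since $1/\eta_{t+1}=(t+k)/k$ and $2M^2/k=\theta$,

$$\sum_{t=1}^T\frac{\Phi_{t+1}-\Phi_t}{\eta_{t+1}}=\frac{T+k}k\Phi_{T+1}-\Phi_1-\frac1k\sum_{t=1}^T\Phi_t\ge-M^3-\theta S.$$

Apply (A.4) with $\eta=\eta_{t+1}$ to each term of (A.11), and use $\sum_{t=1}^TX_{t+1}\ge S-M$. This yields

$$\frac{7\mu}8(S-M)\le\frac{3\mu}8S+2U+\frac{2T\omega}\Delta+M^3+k\lambda_T(R+M^4)+k\zeta\Big(T+\frac{n_0\lambda_T}P\Big).$$

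Rearranging and using $1/T=P/n$ gives $S\lesssim T\mathcal R$.

*Step 5: pass to the last iterate.* The uniform average $\bar\sigma=T^{-1}\sum_{t\le T}\pi_t$ has $X(\bar\sigma)\le S/T$. Use (A.9) with $i=0$ and $t=T$, followed by (A.5) and (A.10). Then

$$\frac{3\mu}8X_{T+1}\le\frac{4M^4}\mu\frac ST+\frac{2\omega}\Delta+\frac{\theta S+U+o_T+R}T,$$

so $X_{T+1}\lesssim\mathcal R$.

At each prompt, KL divergence is at most $\chi^2$ divergence. Prompts with $\rho(x)\le C\nu(x)$ therefore contribute at most $\beta CX_{T+1}$ to the gap. On the remaining prompts, use $\mathrm{KL}_x(\pi_{T+1}\|\pi^\star)\le B$. ∎

**Corollary 1 (A fixed reference budget suffices).** Let $\widehat Z(x)$ be the mean of $e^{r/\beta}$ over $K$ independent reference samples, and take $s=\tau/2$. Then

$$\mathbb E\,\omega\le2\Gamma^2\exp\Big(-\frac{Ka\tau^2}{22b}\Big).$$

Suppose also that $\pi^\star\in\Pi$, $\zeta=0$, $\nu$ is supported on $m$ prompts, and

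$$K\ge\frac{22b}{a\tau^2}\log\frac{2m}\delta.$$

With probability at least $1-2\delta$,

$$\mathrm{Gap}_\nu(\pi_{T+1})\le\beta(4e^B)^c(1+\Gamma)^2\,\frac{(d+P)\log(eT)+n_0}n.$$

**Proof.** If $|\epsilon(x)|>\tau/2$, then $|\widehat Z/Z-1|\ge1-e^{-\tau/2}\ge3\tau/8$. The multiplicative Chernoff bound for variables in $[0,b]$ states that

$$\Pr(|\widehat Z/Z-1|\ge t)\le2e^{-KZt^2/(3b)}\qquad(0<t\le1).$$

Thus $\Pr(|\epsilon(x)|>\tau/2)\le2e^{-Ka\tau^2/(22b)}$, which proves the first claim. Under the condition on $K$, a union bound gives $\omega=0$ with probability at least $1-\delta$. Apply Theorem 2. ∎

Theorem 2 makes no assumption about the origin of $\epsilon$. It therefore also removes the bias from truncated reference sampling, which persists in Corollary 2 of Cheng et al. (2026), whenever the total error is uniformly below $\tau$.

### A.4 Sharpness of the threshold and the rates

**A family of instances.** Take one prompt and any finitely supported reference reward distribution. A completion consists of a reward value and a label in $\{1,\dots,N\}$. Under $\pi_{\rm ref}$, the label is uniform and independent of the reward. It is then also uniform under $\pi^\star$.

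Define $\pi_i^\pm$ by multiplying $\pi^\star$ by $e^{\pm B}$ on label $i$, and by $(N-e^{\pm B})/(N-1)$ elsewhere. For large $N$, these policies lie in $\Pi_B$. Their residuals outside label $i$ are $O(1/N)$.

**Theorem 3 (The threshold is exact).** For every $B>0$ and $s>\tau(B)$, there are $N$, $n_0$, and $c_0>0$, depending only on $B$ and $s$, with the following properties.

1. Let $\Pi=\{\pi^\star,\pi_1^+,\dots,\pi_N^+\}$ and $\epsilon\ge s$. On any nonempty set of records with any positive weights, every minimizer of the CBPO loss has gap at least $\beta c_0$.
2. Let $\Pi=\{\pi^\star,\pi_1^-\}$ and $\epsilon\le-s$. Start full replay with $\zeta=0$ from $\pi_1^-$ and $n_0$ independent draws from it. With probability at least $1/2$, every iterate has gap at least $\beta c_0$.

**Proof.** For part 1, write $v=v_{\pi_1^+}$. At every completion $y$, symmetry gives

$$\frac1N\sum_{i=1}^N\ell_{\pi_i^+}(y)=\mathbb E_\star(v^2+2\epsilon v)=\mathbb E_\star\big(v^2-2\epsilon h(v)\big).$$

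Since $h\ge0$ and $2h(B)=B^2/\tau$, this is at most

$$\mathbb E_\star\big(v^2-2sh(v)\big)=\frac{B^2(1-s/\tau)}N+O(N^{-2}),$$

which is negative for large $N$. Under any weighting, some $\pi_i^+$ therefore has lower loss than $\pi^\star$, for which $\ell_{\pi^\star}=0$. All the $\pi_i^+$ have the same positive gap.

For part 2, write $\pi=\pi_1^-$ and $v=v_\pi$. Normalization gives $\mathbb E_\pi v=\mathbb E_\pi h(-v)>0$. For large $N$,

$$\mathbb E_\pi(v^2-2sv)=\frac{e^{-B}B^2(1-s/\tau)}N+O(N^{-2})<0.$$

Consider an infinite independent sample from $\pi$. By the strong law, there is an $n_0$ such that, with probability at least $1/2$, every prefix of length at least $n_0$ has $\sum v>0$ and $\sum(v^2-2sv)<0$. Each such prefix has $\sum\ell_\pi<0$ for all $\epsilon\le-s$.

Couple the replay records to this sample for as long as the iterate equals $\pi$. On the stated event, induction shows that $\pi$ remains the unique minimizer forever. Let $c_0$ be the smaller of the KL divergences in the two parts. ∎

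For $s>\tau$, choose a reward distribution with $p=\Pr_{\pi_{\rm ref}}(e^{r/\beta}=b)>0$ and $b/Z\ge e^s$. The sample-mean normalizer then has $\epsilon\ge s$ with probability at least $p^K$. Part 1 gives an expected gap of at least $\beta c_0p^K$ for every $n$. The exponential decay in Corollary 1 therefore has the correct form.

**Proposition 1 (History is needed).** For every $B>0$, there are $\epsilon\in(0,\tau(B))$ and a three-policy class containing $\pi^\star$ on which on-policy minimization cycles between two suboptimal policies. This occurs even with exact population losses.

**Proof.** Use the labels above and a small $\gamma\in(0,B)$. Let $\pi$ have residuals $(B,-\gamma)$ on labels $1,2$, and let $\pi'$ have residuals $(-\gamma,B)$. On the other labels, give both the constant residual required by normalization. It equals $-(e^B+e^{-\gamma}-2)/N+O(N^{-2})$. Then

$$A(\pi',\pi)=A(\pi,\pi')=F(\gamma,\epsilon)/N+O(N^{-2}),$$

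where

$$F(\gamma,\epsilon)=e^B(\gamma^2-2\epsilon\gamma)+e^{-\gamma}(B^2+2\epsilon B)-2\epsilon(e^B+e^{-\gamma}-2).$$

We have $F(0,\tau)=0$ and $\partial_\gamma F(0,\tau)=-4\tau(e^B-1)<0$. Choose $\gamma$ small, then $\epsilon<\tau$ close to $\tau$, and then $N$ large. This makes $A(\pi',\pi)<0$.

Meanwhile, $A(\pi^\star,\pi)=0$ and $A(\pi,\pi)=\mathbb E_\pi v_\pi^2+2\epsilon\,\mathrm{KL}(\pi\|\pi^\star)>0$. The unique minimizer on data from $\pi$ is thus $\pi'$. By symmetry, the minimizer on data from $\pi'$ is $\pi$. ∎

Theorem 2 shows that full replay converges on this same instance.

**Proposition 2 (A fixed archive costs $1/K$).** There is a realizable two-completion instance with the following property. On any archive having exactly the reference proportions, the minimizer based on a $K$-sample normalizer has expected gap at least $\beta/(32400K)$.

**Proof.** Take $\pi_{\rm ref}=(2/3,1/3)$ and $e^{r/\beta}=(1,2)$, so $\pi^\star=(1/2,1/2)$. Let $\Pi$ consist of the policies $((1+z)/2,(1-z)/2)$ with $|z|\le1/2$. The loss is

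$$L(z)=\tfrac23(\log(1+z)+\epsilon)^2+\tfrac13(\log(1-z)+\epsilon)^2.$$

It satisfies $L'(0)=2\epsilon/3$ and $|L''|\le8(1+2\log2)<20$. An interior minimizer therefore has $|z|\ge|\epsilon|/30$. The same holds at the boundary, because $|\epsilon|\le\log2$.

Pinsker's inequality gives a gap of at least $\beta z^2/2\ge\beta\epsilon^2/1800$. Finally, $|\epsilon|\ge|\widehat Z-Z|/2$, so $\mathbb E\epsilon^2\ge1/(18K)$. ∎

The next bound uses the usual hidden-response construction; compare the coverage lower bounds of Foster et al. (2025) and Zhao et al. (2025). It shows that Theorem 2 needs both the order $1/n$ and a constant exponential in $B$.

**Proposition 3 (Record complexity).** Let $N\ge16$ and $m\ge1$ be integers, $B=\log N$, and $n\ge mN/8$. There is a family of realizable instances with a common class of size $N^m$ and a known normalizer for which the following holds. Any learner that receives $n$ independent prompts and queries one reward for each has, on some instance,

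$$\mathbb E\,\mathrm{Gap}_\nu\ge\frac{\beta e^B\log|\Pi|}{256Bn}.$$

**Proof.** Give each of $m$ prompts mass $N/(8n)$. Put the remaining mass on a prompt with one completion. Each of the $m$ prompts has $N$ completions and a uniform reference policy. One hidden completion has reward $\beta B$, and the rest have reward zero.

The normalizer on these prompts is always $(2N-1)/N$, and $\pi^\star$ gives the hidden completion probability above $1/2$. Let $\Pi$ contain the $N^m$ possible optima. Their pairwise log-ratios are at most $B$.

Choose the hidden completions independently and uniformly, and fix one of the $m$ prompts. By Markov's inequality, it appears at most $N/4$ times with probability at least $1/2$. Condition on such a prompt sequence, the learner's randomness, and the other hidden completions.

Consider the run in which all queries at this prompt return zero. For at least $3N/4$ choices of its hidden completion, the actual run is identical. The output gives probability at least $1/4$ to at most four completions. Thus, for at least $N/2$ choices, its total variation error at this prompt is at least $1/4$, and its KL error is at least $1/8$.

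The expected KL error at each of the $m$ prompts is therefore at least $1/32$. Summing with their masses gives a gap of at least $\beta mN/(256n)$. ∎

### A.5 Extension to convex policy classes

The counterexample for underestimates uses a nonconvex class. When $\Pi$ is closed under mixtures, on-policy training tolerates underestimates of any bounded size.

Call $\pi\in\Pi$ *$\zeta$-stationary* on a batch if the derivative of the mean loss along $(1-\lambda)\pi+\lambda\pi'$ at $\lambda=0$ is at least $-2\zeta$ for every $\pi'\in\Pi$. Exact minimizers over a convex class are $0$-stationary.

**Theorem 4 (No reference samples for convex classes).** Suppose $\Pi$ is convex, $\pi^\star\in\Pi$, and $-\Gamma\le\epsilon\le0$. Let each $\pi_{t+1}$ be $\zeta$-stationary on batch $t$. Put $H=1+B+2\Gamma$ and $\gamma=1/(HM^3)$. With probability at least $1-\delta$,

$$\mathrm{Gap}_\nu(\pi_{T+1})\le\beta M^3\Big[\Gamma B(1+\gamma)^{1-T}+\frac2\gamma\Big(\zeta+\frac{10M^3H^2d}P\Big)\Big].$$

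In particular, take $\widehat Z\equiv a$, $\zeta=0$, and $T=1+\lceil2\gamma^{-1}\log n\rceil$. The gap is then $O(\beta d\log n/n)$, with a constant depending only on $B$ and $b/a$.

**Proof.** Let $f_\pi=(v_\pi+\epsilon)(1-e^{-v_\pi})$. Differentiating toward $\pi^\star$ shows that the mean of $f_{\pi_{t+1}}$ on batch $t$ is at most $\zeta$.

Lemma 1 applies with $MH$ in place of $H$ and $\alpha=1/(2M)$. Writing $v=v_{\pi_{t+1}}$, it gives, simultaneously for all $t$,

$$\mathbb E_{\pi_t}f_{\pi_{t+1}}\le\frac1{2M}\mathbb E_{\pi_t}v^2+E,\qquad E:=\zeta+\frac{10M^3H^2d}P.$$

Define $F_t=\mathbb E_\nu[|\epsilon(x)|\,\mathrm{KL}_x(\pi^\star\|\pi_t)]$ and $D_t=\mathbb E_\star v_{\pi_t}^2$. We have $v(1-e^{-v})\ge v^2/M$. Since $\epsilon\le0$ and $w-1\ge\log w$,

$$\mathbb E_{\pi_t}[\epsilon(1-e^{-v})]=\mathbb E_\star\Big[|\epsilon|\Big(\frac{\pi_t}{\pi_{t+1}}-1\Big)\Big]\ge F_{t+1}-F_t.$$

Together with $\mathbb E_{\pi_t}v^2\ge D_{t+1}/M$, these inequalities yield

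$$\frac{D_{t+1}}{2M^2}+F_{t+1}\le F_t+E.\tag{A.12}$$

Moreover, $F_{t+1}=\mathbb E_\star[|\epsilon|h(v)]\le\Gamma MD_{t+1}/2$. Hence $(1+\gamma)F_{t+1}\le F_t+E$. Starting from $F_1\le\Gamma B$, we obtain

$$F_T\le\Gamma B(1+\gamma)^{1-T}+E/\gamma.$$

Finally, (A.1) and (A.12) give $\mathrm{Gap}_\nu(\pi_{T+1})\le\beta MD_{T+1}/2\le\beta M^3(F_T+E)$, which proves the bound. The last assertion follows from $a\le Z\le b$ and $\log(1+\gamma)\ge\gamma/2$. ∎
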